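# The Existence of Earliest Arrival Flows with Bridge Capacities Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bridge capacity bounds the total amount of flow that is on an arc at any moment. For ordinary flow rate capacities, one source and one sink, two classical theorems hold: a single flow is maximum for all time horizons at once, and storing flow at intermediate vertices never helps. We show that, with bridge capacities and integral time horizons, it is undecidable whether a given network has either property. It is also undecidable whether a given arc is ever of any use. Flows are fractional, and the results hold for acyclic networks in which every capacity is 1 and every transit time is 1, 2, or 10. If only the horizons up to a binary-encoded bound matter, the three problems are EXPTIME-complete. On the same networks, it is PSPACE-hard to decide whether a given amount of flow can be sent within a binary-encoded time horizon.

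**Key words:** flow over time, bridge capacity, earliest arrival flow, undecidability

## 1 Introduction

The theory of flows over time rests on two results from the 1950s, both for networks with one source and one sink whose capacities bound flow rates. Ford and Fulkerson [6] showed that a maximum flow for a given time horizon is obtained by repeating a static flow. In particular, no flow ever has to wait. Gale [7] showed that the horizon need not even be known, since there is an *earliest arrival flow* that is maximum for all horizons simultaneously. This is the natural goal in evacuation planning.

Melkonian [11] proposed *bridge capacities*, which bound the load of an arc instead of its inflow rate. Dressler and Skutella [5] unified the two models by *aggregate capacities*, which bound the flow entering an arc during any time window of a given length. They gave an FPTAS that relaxes the horizon and the capacities by a factor of $1+\varepsilon$. They also showed by a small example that storage can now increase the flow value, and that optimal flows follow no evident pattern.

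Gale's theorem fails in this model, too. One would therefore like to know in which networks the two classical theorems remain true. We prove that no algorithm can tell. As the time horizon grows, the maximum flow value of a fixed network of short unit bridges can trace an arbitrary computation.

**Related Work.** Wilkinson [18] and Minieka [12] compute earliest arrival flows by successive shortest paths. The survey [17] also covers the infinite horizon. Disser and Skutella [3] show that NP-hard problems can be encoded in these flows.

Earliest arrival flows need not exist if transit times depend on the flow [2] or if there are several sinks with demands. For several sinks and zero transit times, Schmidt and Skutella [15] characterize the networks in which they always exist. Schlöter [14] shows that deciding existence for several sinks is NP-hard.

For bridge capacities, Melkonian [11] proves that the maximum flow problem is weakly NP-hard and solves it by a linear program of pseudo-polynomial size. The problem is strongly NP-hard for integral flows [5, 8]. Hardness beyond NP is known for other problems involving time. Orlin [13] proves PSPACE-completeness for periodic versions of NP-complete problems. Kamiyama [10] proves that flows over time with a cost bound are PP-hard on a fixed graph with large transit times. We know of no earlier undecidability result for fractional flows with constant integral capacities and transit times.

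Several ingredients of our proof come from elsewhere. Itai [9] encoded linear programs in static flow problems, and the encoding of Boolean computation by linear inequalities goes back to [4]. The representation of stacks in Lemma 5 is that of Siegelmann and Sontag [16]. The chain of fast and slow arcs in Section 3.1 resembles examples with fractional optima for length-bounded flows [1].

**Our Contribution.** Section 2 defines the problems. In Section 3 we show that one acyclic network can check a system of linear inequalities between consecutive states, over and over again. The current state is kept in the sliding windows of its arcs. The main difficulty is that a maximum flow is under no obligation to obey the inequalities. We therefore arrange that any violation loses more flow than it can gain.

In Section 4 we design a system whose optimal solutions simulate a given machine. This yields our main result: for integral horizons, the existence of an earliest arrival flow, the usefulness of storage, and the usefulness of a given arc are all undecidable (Theorem 1). Their versions with a bounded horizon are EXPTIME-complete (Theorem 2), so they have no polynomial-time algorithms. The basic decision problem of [5, 11] is PSPACE-hard even when all arc data are at most 10 (Theorem 3). That problem is called NP-complete in both papers, but with a binary horizon it is not in NP unless NP = PSPACE.

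## 2 Bridges and Earliest Arrival

A *network* is a directed graph with one source and one sink. No arc enters the source or leaves the sink. Each arc $a$ has a transit time $\tau_a\ge0$, a capacity $u_a\ge1$, and a window $\ell_a\ge1$, all integral.

A *flow* $f$ assigns to each arc a measurable non-negative inflow rate on $[0,\infty)$. Let $F_a(t)$ be the amount that enters $a$ before time $t$, with $F_a(t)=0$ for $t\le0$. As in [5], we require
$$F_a(t+\ell_a)-F_a(t)\le u_a \qquad\text{and}\qquad \sum_{a\text{ leaves }v}F_a(t)\le\sum_{a\text{ enters }v}F_a(t-\tau_a)$$
for all times $t$, all arcs, and all non-terminal vertices $v$. The flow is *storage-free* if the second condition always holds with equality.

An arc with $\tau_a=\ell_a$ is a *bridge* of length $\ell_a$. We call a network *elementary* if it is acyclic and every arc is a bridge of capacity 1 and length 1, 2, or 10.

Time horizons $T$ are non-negative integers throughout. Let $\mathrm{val}_f(T)$ be the amount that has reached the sink by time $T$. Let $V(T)$ be its maximum over all flows, and $V^\circ(T)$ its maximum over storage-free flows. We study three questions about a given network.

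> EARLIEST ARRIVAL: Is there a flow $f$ with $\mathrm{val}_f(T)=V(T)$ for all $T$?
>
> USELESS STORAGE: Is $V^\circ(T)=V(T)$ for all $T$?
>
> USELESS ARC: Does deleting a given arc leave $V(T)$ unchanged for all $T$?

In their *bounded* versions, $T$ only ranges up to a number given in binary. The DYNAMIC TRANSSHIPMENT PROBLEM of [5], for one source and one sink, asks whether $V(T)\ge d$ for binary numbers $T$ and $d$.

### 2.1 Discretization and Elementary Networks

We call the interval $[t,t+1)$, for integral $t$, *step* $t$.

**Lemma 1.** *The three problems are co-recursively enumerable, and their bounded versions are in EXPTIME.*

*Proof.* Following [5], replace every flow rate by its average over each step. This does not change $F_a$ at integral times. All constraints become linear between consecutive integers, so they remain satisfied, with equality if the flow was storage-free.

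By a path decomposition, flow that does not reach the sink by time $T$ can be discarded. Hence $V(T)$ and $V^\circ(T)$ agree with the usual optima for time horizon $T$. They are given by linear programs of size polynomial in $T$ and the network. One more linear program decides whether a single flow attains $V(0),\dots,V(T)$. This settles the bounded versions.

Each unbounded problem has a positive answer if and only if all its bounded versions do. For EARLIEST ARRIVAL this follows by compactness, because the flow entering $a$ in each step lies in $[0,u_a]$. □

It is convenient to choose transit times and windows independently. The next lemma shows that this does no harm.

**Lemma 2.** *An acyclic network with windows in $\{1,2,10\}$ can be turned into an elementary network, in time polynomial in its unary size, such that the attainable functions $\mathrm{val}_f$ are only delayed by a known integer. The same holds for the functions attainable by storage-free flows.*

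*Proof.* Let $\rho$ be a topological numbering of the vertices that gives the source number 0. Add $10(\rho(w)-\rho(v))$ to the transit time of each arc $(v,w)$. No flow can now reach $v$ before time $10\rho(v)$. Delaying all departures from $v$ by this amount is thus a bijection between the old and the new flows. Moreover, $\tau_a\ge\ell_a$ now holds for all arcs.

Next replace each arc $a$ by $u_a$ parallel arcs of capacity 1, which share its flow equally. Replace each of these by a bridge of length $\ell_a$ followed by $\tau_a-\ell_a$ bridges of length 1, all of capacity 1. Flow leaving the first bridge can cross the others without waiting, and any waiting along this path can be moved to its end. □

An arc of capacity 1 becomes a single path. Deleting it corresponds to deleting the first arc of that path.

### 2.2 Two Effects of Short Windows

Consider a path from the source via one vertex to the sink. Each of its two sections consists of two parallel arcs of capacity 1: a fast arc with transit time 0 and window 2, and a slow arc with transit time 1 and window 1. To attain $V(1)=1$, a flow must send a full unit through both fast arcs in step 0. They are then closed in step 1, so its value at time 2 is still 1. But one unit on each of the two mixed routes gives value 2 at time 2. So there is no earliest arrival flow.

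The second effect is memory. Suppose an arc with capacity 1 and window 2 carries $y$ in one step and $1-y$ in the next. In the following step it can carry at most $y$. As long as the arc is kept saturated, it retains the number $y$ as an upper bound. Two such arcs, one for $y$ and one for $1-y$, retain $y$ exactly.

## 3 Simulating Linear Systems

A *system* $\Sigma$ has variables $x_1,\dots,x_m$ and finitely many rational inequalities of the form
$$a\cdot x(n)+a'\cdot x(n+1)\ge b .$$
We assume that each inequality has a nonzero coefficient and, taken alone, can be satisfied with values in $[0,1]$.

An *$\varepsilon$-run of length $N$* is a sequence $x(0),\dots,x(N)\in[0,1]^m$ that violates no inequality by more than $\varepsilon$, for $0\le n<N$. A *run* is a 0-run, and it may be infinite. The initial point is not prescribed. We call $x_1$ the *output*.

### 3.1 The Network

Multiply each inequality by a positive integer to clear denominators, and write multiples of a variable as repeated terms. Replace each term $-x$ by $\bar x-1$, where $\bar x:=1-x$. Each inequality now says that a sum of $c\ge1$ *literals* is at least an integer $b\le c$, and we may assume $b\ge0$. We call such a condition a *test*. Let $k$ be the total number of terms in all tests.

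**The schedule.** The *phase* of step $t$ is $t \bmod 10$. *Round* $n$ consists of the steps $10n,\dots,10n+9$. It is divided into five *slots*, where slot $j$ has the phases $2j$ and $2j+1$.

Each variable $x$ gets *cells* $A_x^1,\dots,A_x^k$ and $B_x^1,\dots,B_x^k$. Each cell $C$ has two literals $C$ and $\bar C$. An equation $C=C'$ stands for the two tests $C+\bar C'\ge1$ and $\bar C+C'\ge1$. Every round follows the same schedule.

| Slot | Active cells | Tests |
|---|---|---|
| 0 | $A$ | $A_x^i=A_x^{i+1}$ for odd $i<k$ |
| 1 | $A$ | $A_x^i=A_x^{i+1}$ for even $i<k$ |
| 2 | $A$, $B$ | $B_x^i=A_x^i$ for all $i$ |
| 3 | $B$ | the *output test* $B_{x_1}^1+P\ge1$ |
| 4 | $A$, $B$ | the tests of $\Sigma$ |

In slot 4, the $i$-th of the $k$ terms is read from $B_x^i$ if it refers to $x(n)$, and from $A_x^i$ if it refers to $x(n+1)$. The extra literal $P$ belongs to no cell. In each slot, every unused literal $L$ of an active cell gets the trivial test $L\ge0$. So each literal of an active cell lies in exactly one test of that slot.

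A *life* of a cell is a maximal sequence of consecutive slots in which it is active. A life has at most four slots. The lives that contain slot 2 of round $n$ are meant to hold $x(n)$.

**The core.** We now define a network $\mathcal N(\Sigma,K)$ for an integer $K\ge2$. Unless stated otherwise, an arc has transit time 0, capacity 1, and window 1.

A *clock* of size $c$ and phase $\varphi$ at $v$ is an arc from the source to $v$ with capacity $c$, window 10, and transit time $\varphi$. Clocks of size 0 are omitted. Its *nominal supply* is $c$ units in every step of phase $\varphi$. A clock can deliver exactly its nominal supply, and up to any integral time it cannot have delivered more.

- Each cell $C$ has a vertex $p_C$, with a clock of size 1 for each phase in which $C$ is active. For each of its two literals $L$ there is a vertex $q_L$ and an arc $(p_C,q_L)$ of window 2, the *register* of $L$.
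- Each test has a vertex $w$. Suppose the test is in slot $j$ and has parameters $c$ and $b$. Then $w$ has clocks of size $c-b$ in phase $2j$, of size $b$ in phase $2j+1$, and of size $c$ in every other phase. An arc of capacity $c$, the *meter*, leads from $w$ to the sink. For each literal $L\ne P$ of the test there are two arcs $(q_L,w)$: a *fast link*, and a *slow link* of transit time 1.
- A vertex $o$ has clocks of size 1 in phases 6 and 7. An arc from $o$ to the vertex of the output test supplies the literal $P$.

**The damper.** The last part reports the output to the sink, scaled down by the factor $K$. It has the vertices $v_0,\dots,v_K$ and $g$.

- The *output arc* $(o,v_0)$ has window 10.
- From $v_{i-1}$ to $v_i$ lead a *fast arc* of window 2 and a *slow arc* of transit time 1.
- The vertex $g$ has a clock of size 1 in phase 7, an arc to $v_0$, and an arc of transit time 1 to the sink.
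- The vertex $v_K$ has a clock of size 2 in phase 6 and an arc of capacity 2 to the sink.

The network is acyclic and its windows are 1, 2, and 10. Let $\mu$ be the total capacity of the meters. Put $T_n:=10n+8$ and
$$\mathrm{base}(T):=\mu T+\begin{cases}4n&\text{if }10n-1\le T\le10n+6,\\ 4n+2&\text{if }T=10n+7,\\ 4n+3&\text{if }T=T_n.\end{cases}$$

### 3.2 From Runs to Flows

**Lemma 3.** *Let $x$ be a run of length $N\le\infty$ whose output is non-increasing.*

*There is a storage-free flow $f$ with $\mathrm{val}_f(T_n)=\mathrm{base}(T_n)+x_1(n)/K$ for all $n\le N$, and with $\mathrm{val}_f(T)=\mathrm{base}(T)$ for all other $T\le T_N$. It uses the slow links of a test only when that test holds with strict inequality.*

*Proof.* All rates are constant on each step, and all clocks deliver their nominal supply up to time $T_N$. Give every cell the value it is meant to hold.

In each active slot, the register of a literal of value $y$ carries first $y$ and then $1-y$. The two registers of a cell thus use exactly its supply. Within a life, a register carries a total of 1 in any two consecutive steps. Different lives are separated by an idle slot. So the registers obey their capacities.

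In round $n$, let $z:=x_1(n)$. In slot 3, the vertex $o$ sends first $z$ and then $1-z$ into the output arc. This is feasible because $1-x_1(n)+x_1(n+1)\le1$. The rest of its supply gives $P$ the value $1-z$, so the output test holds with equality.

In each slot, the flow of a literal goes to its test. Suppose the literals of a test sum to $\sigma\ge b$. Of the $\sigma$ units of the first step, send $\sigma-b$ over slow links. All other flow uses fast links. The test vertex then receives $b$ and $c-b$ units from its literals in the two steps. Together with its clocks, it receives exactly $c$ units in every step of the round and saturates its meter.

It remains to describe the damper in round $n$. In phase 6, the two units from the clock at $v_K$ go to the sink. The $z$ units at $v_0$ are split into $K$ equal parts. Part $i$ uses the $i$-th slow arc and all other fast arcs, so it arrives in phase 7.

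In phase 7, the vertex $g$ sends $z/K$ to $v_0$ and $1-z/K$ towards the sink. The $1-z+z/K$ units now at $v_0$ take all the fast arcs. In the two phases together, each fast arc carries $(K-1)z/K+1-z+z/K=1$. The sink receives $2$, $1+z/K$, and $1-z/K$ units in phases 6, 7, and 8. This gives the claimed values. □

### 3.3 From Flows to Runs

An arbitrary flow may starve meters, store flow for later, or send it to the wrong test. The next lemma bounds the effect of all such deviations by the amount of flow that they lose. It is essential that the constants do not depend on $N$.

**Lemma 4.** *For every flow $f$ in $\mathcal N(\Sigma,K)$ there are points $x(0),x(1),\dots\in[0,1]^m$ and numbers $0\le\delta_0\le\delta_1\le\dots$ with the following properties. For every $N$, the sequence $x(0),\dots,x(N)$ is a $16k^2\delta_N$-run, and*
$$\mathrm{val}_f(T_N)\le\mathrm{base}(T_N)-\frac{\delta_N}{2}+\frac{\min\{1,\ x_1(N)+17\delta_N\}}{K}.$$
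*For all other horizons $T$, we have $\mathrm{val}_f(T)\le\mathrm{base}(T)$.*

*Proof.* Let $E(t)$ and $Q(t)$ be the amounts that enter the output arc and the arc supplying $P$ before time $t$. No flow reaches $o$ before time 6, and the output arc has window 10. Hence $n-E(10n+6)$ is non-negative and non-decreasing in $n$.

Let $\Lambda(t)$ be $\mu t$ minus the total flow on the meters up to time $t$. It is non-negative and non-decreasing on the non-negative integers. Define
$$\delta_N:=\Lambda(T_N)+N-E(10N+6).$$
Fix $N$, and write $\delta:=\delta_N$ and $t_0:=10N+6$.

*Little flow is held back.* The *reserve* of a vertex $p_C$, $q_L$, or $w$ at an integral time is its nominal supply so far, plus the flow that has entered its other incoming arcs, minus the flow that has left it. Reserves are non-negative.

In any slot, the vertices of the tests of that slot have nominal supply $c$ each, and all other test vertices have $2c$ each. The cells together have nominal supply 1 per active literal. So the total nominal supply of these vertices is $2\mu$, except in slot 3, where it is $2\mu-1$.

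Let $t\le t_0$ be even, and suppose slot 3 has been completed $n$ times by time $t$. Then the reserves at time $t$ sum to
$$\Lambda(t)+Q(t)-n. \tag{1}$$
We have $t\le10n+6\le t_0$, and the supply of $o$ gives $Q(t)\le2n-E(10n+6)$. Therefore *the reserves sum to at most $\delta$ at every even time $t\le t_0$.* Since (1) is non-negative, we also get $Q(t_0)\ge N-\delta$.

*Cells keep their values.* Consider a slot starting at time $t\le t_0$. Let $y_L$ be the flow on the register of $L$ in its first step, and let $y_P:=Q(t+1)-Q(t)$. For an active cell $C$, the bound on the reserves gives $y_C+y_{\bar C}\le1+\delta$.

If $t+2\le t_0$, the reserve of $p_C$ at time $t+2$ is at most $\delta$. The two registers thus carry at least $2-\delta$ during the slot, so each carries at least $1-\delta$. The register of $L$ then carries at least $1-\delta-y_L$ in step $t+1$, and hence at most $y_L+\delta$ in step $t+2$.

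Define the *value* of $C$ during a life as the number $y_C\in[0,1]$ from the first slot of that life. The value of $\bar C$ is 1 minus the value of $C$. Since a life has at most four slots, every literal $L$ of an active cell satisfies
$$y_L\le(\text{value of }L)+4\delta \tag{2}$$
in all slots starting no later than $t_0$.

*Tests are nearly satisfied.* Take a test of such a slot, and consider its vertex together with the vertices $q_L$ of its literals. At the start of the slot their reserves sum to at most $\delta$. In the first step they gain $c-b+\sum_L y_L$, while the meter removes at least $c-\delta$. Thus
$$\sum_L y_L\ge b-2\delta. \tag{3}$$
By (2), the values violate a test other than the output test by at most $(4c+2)\delta$. In particular, equations between cells hold up to $10\delta$.

For each variable $x$, let $x(n)$ be the value of $A_x^1$ in slot 2 of round $n$. This definition does not depend on $N$. For $n\le N$, slots 0, 1, and 2 show that every cell meant to hold $x(n)$ has a value within $10k\delta$ of it. By slot 4, the sequence $x(0),\dots,x(N)$ violates each inequality of $\Sigma$ by at most $(4k+2+10k^2)\delta\le16k^2\delta$.

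For the output test of round $N$, (2) and (3) give $y_P\ge1-x_1(N)-16\delta$. By time $t_0+1$, the vertex $o$ has received at most $2N+1$ units. Hence
$$E(t_0+1)\le 2N+1-Q(t_0)-y_P\le N+x_1(N)+17\delta. \tag{4}$$
The window of the output arc also gives $E(t_0+1)\le N+1$.

*The damper.* At most $4n$ units have entered the damper by time $10n+6$. In the next step, the arc from $v_K$ to the sink passes at most 2 further units, and flow leaving $g$ for the sink does not yet arrive. As the meters deliver at most $\mu T$, this proves the claim for the horizons that are not of the form $T_n$.

Now consider $T_N=t_0+2$. Let $I_i(t)$ be the amount that has reached $v_i$ by time $t$, not counting the clock at $v_K$. Let $\gamma_i$ and $\gamma_i'$ be the flows on the $i$-th fast arc in steps $t_0$ and $t_0+1$, so $\gamma_i+\gamma_i'\le1$. Flow conservation gives $I_i\le I_{i-1}$ and
$$I_i(t_0+1)\le I_{i-1}(t_0)+\gamma_i,\qquad I_i(t_0+2)\le I_{i-1}(t_0+1)+\gamma_i'.$$
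Hence $I_K(T_N)\le I_0(t_0+1)+\gamma_1'$, and $I_K(T_N)\le I_0(t_0)+\gamma_{i-1}+\gamma_i'$ for $i=2,\dots,K$. Averaging these $K$ bounds yields
$$I_K(T_N)\le1+\Bigl(1-\frac1K\Bigr)I_0(t_0)+\frac1K I_0(t_0+1).$$
Here $I_0$ is $E$ plus the flow from $g$. At most $N$ units have left $g$ by time $t_0+1$, counting both of its arcs. The clock at $v_K$ has delivered at most $2N+2$ units by time $T_N$. So by time $T_N$ the damper delivers at most
$$4N+3-\Bigl(1-\frac1K\Bigr)\bigl(N-E(t_0)\bigr)+\frac{E(t_0+1)-N}{K}.$$
The meters deliver $\mu T_N-\Lambda(T_N)$. Adding the two amounts and using $K\ge2$ and the two bounds on $E(t_0+1)$ proves the lemma. □

## 4 Simulating Machines

A *machine* has finitely many states and two stacks of bits, which are initially empty. In each state it either pushes a fixed bit onto one stack and moves to a fixed state, or pops one stack and branches on the bit. An empty stack yields 0. No transition leads into the start state. The machine *halts* when it enters the halting state, which differs from the start state and is never left.

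These machines simulate Turing machines in linear time, and an input can be built into the states. Hence the set of machines that never halt is complete for the co-recursively enumerable sets. Given also a number $\theta$ in binary, it is EXPTIME-hard to distinguish machines that halt within $\theta$ moves from machines that never halt.

We first express a machine by linear maps and the componentwise positive part $(\cdot)^+$. The norm $\|\cdot\|$ is the 1-norm.

**Lemma 5.** *Given a machine, one can compute in polynomial time a rational $r\times r$ matrix $W$ and indices $s\ne h$ with the following properties.*

*(i) Row $s$ of $W$ is zero, $72rW$ is integral, and $\|W\xi\|\le\|\xi\|/8$ for all $\xi$.*

*(ii) Let $X^*(0)$ be the $s$-th unit vector and $X^*(n+1):=(WX^*(n))^+$. Then $X_h^*(n)>0$ if and only if $n=3\theta$ for an integer $\theta$ such that the machine halts within $\theta$ moves.*

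*Proof.* Encode a stack with bits $\beta_1,\beta_2,\dots$, read from the top, as $\sum_i2\beta_i3^{-i}$. This number lies in $[0,\frac13)$ if $\beta_1=0$ and in $[\frac23,1)$ if $\beta_1=1$. Each state has three coordinates $(\alpha,y,z)$. For the current state, $\alpha=1$ and $y,z$ encode the stacks. For all other states, the triple is zero.

A state that pushes $\beta$ onto the first stack passes $(\alpha,(y+2\beta\alpha)/3,z)$ to its successor. A state that pops the first stack computes $\beta:=(3y-\alpha)^+-(3y-2\alpha)^+$. It passes
$$\bigl(\alpha-\beta,\ (3y-3\beta)^+,\ (z-\beta)^+\bigr)\qquad\text{and}\qquad\bigl(\beta,\ (3y-2\alpha)^+,\ (z+\beta-\alpha)^+\bigr)$$
to its successors for the bits 0 and 1, respectively. For the current state, the triple for the actual top bit encodes the new stacks, and the other triple is zero. All other states pass zeros. The second stack is treated symmetrically.

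So one move is a composition of three maps of the form $\xi\mapsto(W_i\xi)^+$. The first copies the triples and computes the two positive parts in $\beta$. The second computes the passed triples. The third adds them up at their destinations.

Arrange $W_1,W_2,W_3$ cyclically as blocks of one $r\times r$ matrix. Its entries are multiples of $\frac13$ of absolute value at most 3. Let $W$ be this matrix divided by $24r$, which only rescales the iterates. Let $s$ and $h$ be the coordinates $\alpha$ of the start state and the halting state. □

Linear inequalities can bound a variable from below by a positive part, but they cannot force equality. We let the output enforce it. Because $W$ is a strong contraction, any deviation from $X^*$ costs more at once than it can gain later.

For $\xi\in\mathbb R^r$, let $\pi(\xi):=\xi_s-\sum_{i\ne s}\xi_i$. The system $\Sigma_M$ of a machine $M$ has the output $Y$ and further variables $X_1,\dots,X_r,\eta$. Its inequalities are
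$$\begin{gathered}X(n+1)\ge WX(n),\qquad X_s(n+1)\le0,\qquad \eta(n+1)\le X_h(n),\\ Y(n+1)\le\tfrac12Y(n)+\tfrac14\bigl(\pi(X(n))+\eta(n+1)-\eta(n)\bigr),\\ X_h(n+1)\ge0,\qquad\eta(n+1)\le1.\end{gathered}$$
The last two always hold. They only provide tests that we modify later. Let $\Sigma_M'$ be the same system with the last inequality replaced by $\eta(n+1)\le0$.

The variable $\eta$ raises the output now and lowers it later. Along $X^*$, this trade is on offer only once the machine has halted.

Put $Y^*(0):=1$ and $Y^*(n+1):=\frac12Y^*(n)+\frac14\pi(X^*(n))$. Then $Y^*(1)=\frac34$, and $-8^{-n}\le\pi(X^*(n))\le0$ for $n\ge1$. Therefore
$$2^nY^*(n)=1+\tfrac12\sum_{i<n}2^i\pi(X^*(i))\ge1 ,$$
and $Y^*$ is positive and decreasing. So $X^*$, $Y^*$, and $\eta=0$ form an infinite run of both systems, which we call the *canonical run*. Finally, let
$$\mathrm{opt}(0):=1,\qquad \mathrm{opt}(N):=Y^*(N)+\tfrac14X_h^*(N-1)\quad\text{for }N\ge1 .$$

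**Lemma 6.**

*(i) Every $\varepsilon$-run of $\Sigma_M$ of length $N$ has $Y(N)\le\mathrm{opt}(N)+(r+3)\varepsilon$. For $\Sigma_M'$, the same holds with $Y^*(N)$ in place of $\mathrm{opt}(N)$.*

*(ii) Some run of $\Sigma_M$ of length $N$ has non-increasing output and $Y(N)=\mathrm{opt}(N)$.*

*(iii) Every run of $\Sigma_M$ of length $N\ge1$ with $Y(N)=\mathrm{opt}(N)$ satisfies $\eta(N)\ge X_h^*(N-1)$, $\eta(N-1)=0$, and $X(n)=X^*(n)$ for all $n\le N-2$.*

*Proof.* Consider an $\varepsilon$-run and put $D(n):=\|X(n)-X^*(n)\|$. Since $X(0)\in[0,1]^r$, we have $\pi(X(0)-X^*(0))=-D(0)$.

For $n\ge1$, let $e:=X(n)-(WX(n-1))^+$. Then $e_s\le\varepsilon$ and $e_i\ge-\varepsilon$ for all $i$, so $\pi(e)\le-\|e\|+2r\varepsilon$. The vectors $e$ and $X(n)-X^*(n)$ are at distance at most $D(n-1)/8$. Hence
$$\pi\bigl(X(n)-X^*(n)\bigr)\le-D(n)+\tfrac14D(n-1)+2r\varepsilon. \tag{5}$$
For $n\ge1$ define
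$$G(n):=\eta(n)-\tfrac12\eta(n-1)-D(n-1)+(4r+8)\varepsilon-4\bigl(Y(n)-Y^*(n)\bigr).$$
The inequality for $Y$ implies
$$4\bigl(Y(n+1)-Y^*(n+1)\bigr)\le2\bigl(Y(n)-Y^*(n)\bigr)+\pi\bigl(X(n)-X^*(n)\bigr)+\eta(n+1)-\eta(n)+4\varepsilon .$$
For $n=0$ this gives $G(1)\ge0$, because $Y(0)\le1$. For $n\ge1$, substituting (5) and the definition of $G(n)$ gives
$$G(n+1)\ge\tfrac12G(n)+\tfrac14D(n-1). \tag{6}$$
So $G(n)\ge0$ for all $n\ge1$. Moreover, $\eta(N)-D(N-1)\le X_h^*(N-1)+\varepsilon$, and in $\Sigma_M'$ we even have $\eta(N)\le\varepsilon$. This proves (i), the case $N=0$ being trivial.

In (iii) we have $\varepsilon=0$ and
$$X_h^*(N-1)+G(N)+\tfrac12\eta(N-1)=\eta(N)-D(N-1)\le X_h^*(N-1).$$
Thus $G(N)=\eta(N-1)=0$ and $\eta(N)\ge X_h^*(N-1)$. By (6), $D(n)=0$ for all $n\le N-2$.

For (ii), the canonical run suffices if $N\le1$. Otherwise, change its last point by setting $\eta(N):=X_h^*(N-1)$ and $Y(N):=\mathrm{opt}(N)$. The result is a run. Its output is non-increasing because $\pi(X^*(N-1))+X_h^*(N-1)\le0$. □

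We can now prove the main result.

**Theorem 1.** *EARLIEST ARRIVAL, USELESS STORAGE, and USELESS ARC are undecidable, even for elementary networks. Each is complete for the co-recursively enumerable sets.*

*Proof.* Given a machine $M$, we construct one network for which all three answers are positive if $M$ never halts, and negative otherwise. The theorem then follows from Lemmas 1 and 2.

Start with $\mathcal N(\Sigma_M,K)$ for $K:=4\bigl(17+16k^2(r+3)\bigr)$. The tests for the last two inequalities of $\Sigma_M$ both have $c=1$ and $b=0$. We change them as follows.

1. Let $w^\circ$ be the vertex of the test for $X_h(n+1)\ge0$. Delete its slow link.
2. In the test for $\eta(n+1)\le1$, let the clock of phase 8 end at a new vertex. Join this vertex to the test vertex by an arc $a^*$ of transit time 0 and a parallel arc of transit time 1.

Lemma 4 remains valid, since its proof uses clocks only through their nominal supplies. Lemma 3 remains valid, except that flow meant for the deleted link now waits for one step at $w^\circ$. If $a^*$ is deleted, the modified clock acts as a clock of phase 9. This turns $b=0$ into $b=1$, so the two lemmas then apply to $\Sigma_M'$.

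By Lemma 4, Lemma 6(i), and the choice of $K$, every flow satisfies
$$\mathrm{val}_f(T_N)\le\mathrm{base}(T_N)+\frac{\mathrm{opt}(N)}K-\frac{\delta_N}4 .$$
Together with Lemma 3 and Lemma 6(ii), this determines the maximum flow value for every horizon:
$$V(T_N)=\mathrm{base}(T_N)+\frac{\mathrm{opt}(N)}K,\qquad V(T)=\mathrm{base}(T)\ \text{ for all other }T. \tag{7}$$
A flow attaining $V(T_N)$ must have $\delta_N=0$. By Lemma 4, its sequence $x(0),\dots,x(N)$ is then a run with $Y(N)=\mathrm{opt}(N)$. In the network without $a^*$, formula (7) holds with $Y^*(N)$ in place of $\mathrm{opt}(N)$.

Suppose that $M$ never halts. Then $X_h^*=0$ and $\mathrm{opt}=Y^*$. The flow of the canonical run attains (7) for all horizons and is storage-free. Deleting $a^*$ does not change $V$. All three answers are positive.

From now on, suppose that $M$ halts within $\theta\ge1$ moves, and put $n:=3\theta$. Then $X_h^*(n)>0$ and $X_h^*(n+1)=0$.

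*The arc $a^*$ is useful,* because $\mathrm{opt}(n+1)>Y^*(n+1)$.

*There is no earliest arrival flow.* A flow attaining both $V(T_{n+1})$ and $V(T_{n+2})$ yields a single run with $Y(n+1)=\mathrm{opt}(n+1)$ and $Y(n+2)=\mathrm{opt}(n+2)$. By Lemma 6(iii), the first equation forces $\eta(n+1)>0$ and the second forces $\eta(n+1)=0$.

*Storage is useful.* Suppose a storage-free flow attains $V(T_{n+3})$. Then $\delta_{n+3}=0$. By the proof of Lemma 4, the following hold up to time $10(n+3)+6$: all meters are saturated, all reserves vanish at even times, and every cell has exactly the value it is meant to hold.

Let $L$ be the literal tested at $w^\circ$. Its cell begins a new life in each slot 4. By Lemma 6(iii), its register therefore carries $X_h^*(n)>0$ in phase 8 of round $n-1$, and nothing in phase 8 of round $n$.

Consider the latter step. It starts with zero reserves, no flow reaches $q_L$, and the meter of $w^\circ$ is saturated. So at its end, the clocks of $w^\circ$ have delivered their full nominal supply. The clock of phase 8 has window 10, so it had also delivered its full nominal supply ten steps earlier. As it is never ahead of its nominal supply, it delivers a full unit during phase 8 of round $n-1$.

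That unit alone fills the meter of $w^\circ$. Without storage, the positive amount that reaches $q_L$ in this step must therefore enter a link to a test of another slot. But during the current slot, the nominal supply of that test vertex already equals the capacity of its meter. Its reserve is thus positive at the end of the slot, a contradiction. □

In particular, no computable function of the network bounds the first horizon at which either classical theorem fails. Prescribing a bound makes the problems decidable, but they remain intractable.

**Theorem 2.** *The bounded versions of EARLIEST ARRIVAL, USELESS STORAGE, and USELESS ARC are EXPTIME-complete, even for elementary networks.*

*Proof.* By Lemma 5(i), the numbers $k$ and $K$ are polynomial in the size of $M$. So the elementary network of Theorem 1 is computable in polynomial time. If $M$ never halts, all three answers are positive. If $M$ halts within $\theta$ moves, the proof above uses only horizons up to $T_{3\theta+3}$ to show that all three are negative. Take this bound, increased by the delay from Lemma 2. Membership in EXPTIME is part of Lemma 1. □

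Finally, Lemmas 3 and 4 also apply to the problem for which the FPTAS of [5] was designed.

**Theorem 3.** *The DYNAMIC TRANSSHIPMENT PROBLEM with horizon and demand given in binary is PSPACE-hard, even for elementary networks.*

*Proof.* Let $\Phi:\{0,1\}^\nu\to\{0,1\}^\nu$ be given by a circuit of NAND gates, and let $N:=2^\nu$. It is PSPACE-hard to decide whether the first bit of $\Phi^n(0)$ is zero for all $n<N$, since $\Phi$ can be the transition function of a space-bounded Turing machine.

We build a system with an unconstrained output, variables $z_1,\dots,z_\nu$ for the bits, one variable for each gate, and variables $e_0,\dots,e_\nu$ and $y_0,\dots,y_\nu$. Variables written without an argument are taken at time $n$. A gate $\gamma$ with inputs $\alpha,\beta$ gives the inequalities
$$\gamma\ge1-\alpha,\qquad\gamma\ge1-\beta,\qquad\gamma\le2-\alpha-\beta .$$
These determine $\gamma$ if its inputs are Boolean. We equate $z(n+1)$ with the output gates at time $n$. For all applicable $i$, we add
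$$e_0\ge1,\quad 2e_{i+1}\ge e_i,\quad y_0(n+1)\ge y_0+e_\nu,\quad y_{i+1}\le2y_i,\quad z_i\le y_\nu,\quad z_1\le0 .$$

In a run of length $N$, the variable $y_0$ grows by at least $1/N$ at each of $N$ transitions. Hence $y_0(0)=0$, which forces $z(0)=0$ and then $z(n)=\Phi^n(0)$. So the first bit is zero for all $n<N$. Conversely, if this holds, we obtain a run with output 1 by setting $e_i:=2^{-i}$ and $y_i(n):=\min\{1,2^in/N\}$.

By Lemmas 3 and 4 with $K=2$, a run of length $N$ exists if and only if $V(T_N)\ge\mathrm{base}(T_N)+\frac12$. Indeed, this value forces $\delta_N=0$. Two parallel copies of the network make the demand integral, and Lemma 2 makes the network elementary. □

## 5 Conclusion

With flow rate capacities, a single source, and a single sink, earliest arrival flows always exist and storage never helps. With bridges of lengths 1, 2, and 10, no algorithm recognizes the networks in which either statement holds for all integral horizons.

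Our results concern exact optimality. The decisive differences in flow value in Theorem 1 are exponentially small in the horizon, so nothing here conflicts with the approximation scheme of [5].

Bridges of length 1 alone give the classical model. We leave open whether lengths 1 and 2 already lead to undecidability. We also leave open the exact complexity of the DYNAMIC TRANSSHIPMENT PROBLEM on elementary networks, which is PSPACE-hard and lies in EXPTIME.
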